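# Lower Bounds on Non-Interactive Noise Generation for Differentially Private Multiparty Computation in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriguchi, Ichikawa, Kunihiro and Nuida showed that $n$ parties holding keys for a pseudorandom function can obtain Shamir shares of differentially private noise without interaction. For corruption threshold $t$, their protocol pays a factor $\binom nt$ twice, in computation and in variance. We prove matching lower bounds in the random oracle model, against adversaries limited only in their oracle calls. We allow non-linear computation and arbitrarily correlated keys from a trusted dealer. Evaluation must be stateless, make polynomially many calls and fail with negligible probability, and a polynomial-size setup must support superpolynomially many samples.

First, constant privacy budgets require $\Omega((n-t)\binom nt)$ calls per sample. The same proof shows that pseudorandom secret sharing over large fields is optimal up to a factor $1+o(1)$. Second, for fixed $n$ and polynomially bounded noise that is small relative to the modulus, the variance is at least $\binom nt$ times the least variance of a trusted curator's additive noise, minus $o(1)$. This holds against polynomially many calls if the parties call the oracle non-adaptively, or if their keys are independent seeds held by public subsets. For arbitrary keys, it holds against $2^{\Omega(\lambda)}$ calls if each party makes $o(\lambda^2/\log^3\lambda)$ adaptive calls, where $\lambda$ is the security parameter.

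**Index Terms**—Differential privacy, secure multiparty computation, pseudorandom secret sharing, random oracle, lower bounds.

## 1 Introduction

A differentially private statistic is usually released by adding random noise to its exact value. If the data are spread over parties who trust no curator, the noise must be produced in secret-shared form inside a secure multiparty computation (MPC) protocol. Much work has gone into reducing the cost of this step [1], [2], [3], [4], [5].

Eriguchi et al. [1] removed all interaction from it by adapting pseudorandom secret sharing [6]. Every set of $n-t$ parties holds a key, every key contributes a binomial sample, and each party locally computes a Shamir share of the sum. The honest shares are consistent by construction, so an active adversary cannot bias the noise. The price is high, however. There are $\binom nt$ keys, and all of them are used for every sample. Moreover, a coalition of $t$ parties lacks only one key. Each key must therefore supply enough noise by itself, which multiplies the variance by $\binom nt$. For this reason the protocol is recommended in [1] for a small number of servers.

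Neither loss is obviously necessary. A dealer could distribute correlated keys, such as those of distributed point functions [7]. The parties could feed outputs of the pseudorandom function back into it, and they could combine the results non-linearly. To our knowledge, the existing optimality results for pseudorandom secret sharing do not cover correlated keys and do not address the variance. The question is thus whether symmetric cryptography can generate shared noise without interaction at any lower price.

### 1.1 Our Results

We model symmetric cryptography by a random oracle. As usual in black-box separations [8], adversaries have unlimited time but a limited number of oracle calls. We treat Shamir shares of any degree $d$ with $1\le t\le d<n$ and write

$$K=\binom nt\Big/\binom dt .$$

The setting of [1] is $d=t$, where $K=\binom nt$. Our theorems are non-asymptotic. In this overview, evaluation is stateless, the setup size and the number of calls are polynomial in $\lambda$, the number of available samples is superpolynomial, and the failure probability is negligible.

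#### 1.1.1 A Lower Bound on the Number of Oracle Calls

For $\epsilon=O(1)$ and $\delta\le1/2$, every $(\epsilon,\delta)$-differentially private generator makes $\Omega((n-d)K)$ calls per sample in total (Corollary 1). The constant tends to $1$ as $\epsilon$, $\delta$ and $1/q$ tend to $0$, where $q$ is the modulus. The keys may be arbitrarily correlated and the calls fully adaptive. For $d=t$, pseudorandom secret sharing makes exactly $(n-t)K$ calls.

#### 1.1.2 Lower Bounds on the Variance

Let $n$ be fixed, and let the noise be bounded by a polynomial $B$ with $q>2^{d+1}B$. We show that some coalition can predict all but a $1/K$ fraction of the variance, up to an additive $o(1)$ (Theorem 2). The attack makes polynomially many calls if evaluation is non-adaptive, or if the keys are independent seeds held by public subsets. For arbitrary keys and $D$ adaptive calls per party, it makes $\mathrm{poly}(\lambda)\cdot\exp(O(\sqrt D\log^{3/2}\lambda))$ calls. Privacy against such an attack forces the full loss of [1] (Corollary 2).

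The main step decomposes the answers that the parties draw from a common oracle into independent parts, one for each subset of parties. We then use concentration of measure to show that each party can locate its own parts without knowing the other keys.

For arbitrary keys and arbitrary adaptivity, we obtain a weaker conclusion from a polynomial attack. If $d<2t$, $q$ is superpolynomial, $B$ is polynomial and the variance is at least $1$, then some coalition predicts an inverse-polynomial fraction of the variance (Theorem 3). Such a generator cannot keep the noise completely hidden, as the interactive protocols of [1] do.

#### 1.1.3 Extension to Other Share Formats

The bound on calls holds whenever any $d+1$ shares determine the output without further oracle calls. Tolerating $t$ withheld shares therefore costs $\Omega(e^{t^2/n})$ calls in every such format. The same argument shows that the threshold pseudorandom function of Micali and Sidney [9] is asymptotically optimal among those whose combiner does not call the oracle.

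### 1.2 Related Work

Replicating independent seeds among subsets of parties goes back to [9], [10], [6]. Lower bounds on the number of seeds are known for schemes that expand replicated seeds and convert the results locally [10], [6], [11]. In particular, Benhamouda et al. [11] relate linear schemes for $d>t$ to covering designs. Our counting step resembles theirs. The difference is that we derive it for arbitrary oracle algorithms with correlated keys.

Learning the likely oracle calls of a protocol is the method of Impagliazzo and Rudich [8] and of Barak and Mahmoody [12]. Haitner et al. [13] apply it to two-party sampling and differential privacy without correlated keys. Garg et al. [14] study the round complexity of oblivious transfer extension in the random oracle model, and Hoover et al. [15] study the communication complexity of MPC in that model. Our decomposition adapts the method of [8], [12] to the lattice of subsets of parties. We also use the resampling and orthogonal decomposition arguments of Efron and Stein [16]. Reaching a likely event by changing few random values is an idea familiar from tampering attacks [17].

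Our bounds do not apply to constructions that rely on algebraic assumptions, such as the threshold pseudorandom functions of [18], [19] or the pseudorandom correlation functions of [20].

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. We fix an odd prime $q>n$ and represent $\mathbb Z_q$ by the integers in $(-q/2,q/2)$. A *coalition* is a subset of $[n]$ of size $t$, and $\mathbb E_T$ denotes the average over coalitions. Statistical distance is written $\mathsf{SD}$.

### 2.2 Random Oracles

A random oracle $H$ assigns an independent answer to each *address* $x$ in a finite ordered set $X$. Each answer is uniform on a finite set, which may depend on $x$. We write $H\supseteq\pi$ if $H$ extends a partial assignment $\pi$. We let $H'$ be an independent copy of $H$, and we let $H^x$ be $H$ with $H(x)$ replaced by $H'(x)$.

Algorithms never repeat a call. We use two elementary facts about a deterministic algorithm. Conditioned on its calls and their answers, the remaining answers are independent and uniform. Also, it calls $x$ on $H$ if and only if it calls $x$ on $H^x$.

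An algorithm has *adaptivity* $D$ if the answers to its first $D$ calls determine the set of all addresses that it calls. Thus $D$ counts calls rather than rounds, and non-adaptive algorithms have $D=0$.

### 2.3 Tools

**Efron–Stein inequality** [16], [21]. Every real function $f$ satisfies $\mathrm{Var}\,f(H)\le\frac12\sum_x\mathbb E(f(H)-f(H^x))^2$.

**Talagrand's inequality** [22, Theorem 4.1.1]. Let $J$ be a random point of a finite product probability space, and let $F$ be a non-empty event. Define

$$d_c(J,F)=\sup_{w\ge0,\ \|w\|_2=1}\ \min_{J'\in F}\sum_{x:\,J(x)\ne J'(x)}w_x .$$

Then $\Pr[F]\cdot\Pr[d_c(J,F)\ge u]\le e^{-u^2/4}$ for all $u\geq 0$.

**Prediction with expert advice** [23, Theorem 2.2]. Suppose that each of $M$ experts incurs a loss in $[0,1]$ in each of $m$ rounds. The exponential weights algorithm picks a random expert in each round, using only the earlier losses. For every fixed sequence of losses, its expected total loss exceeds that of the best expert by at most $\sqrt{(m/2)\ln M}$.

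## 3 Abstraction of Non-Interactive Noise Generation

**Definition 1.** A *generator* consists of a randomized algorithm $\mathsf{Setup}^H$, which outputs keys $k_1,\dots,k_n$, and deterministic algorithms $\mathsf{Eval}_i^H$. On a public label $a\in[N]$, party $i$ computes $y_i=\mathsf{Eval}_i^H(k_i,a)\in\mathbb Z_q$.

Fix an integer $B$ with $1\le B<q/2$. A vector $(y_i)_{i\in[n]}$ is *good* if $y_i=p(i)$ for all $i$, for a polynomial $p$ of degree at most $d$ with $|p(0)|\le B$. Its *value* is $p(0)$ if it is good and $0$ otherwise. The noise $Z_a$ is the value obtained on label $a$.

Taking $B=(q-1)/2$ places no restriction on the noise. We use the following parameters.

- The *record* $\omega$ consists of all keys and the list of calls and answers of $\mathsf{Setup}$. It takes at most $2^L$ values.
- On each label, each party makes at most $Q\ge1$ calls, with adaptivity $D\le Q$. The expected total number of calls of all parties is at most $\bar Q$.
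- On each label, the share vector is good except with probability at most $\eta$.
- The variance is $\sigma^2=\max_a\mathrm{Var}(Z_a)$.

The setup is *plain* if it only draws an independent uniform string $r_A$ for each $A\subseteq[n]$ and gives it to the members of $A$. The binomial protocol of [1] has a plain setup and $D=0$.

An adversary who knows the earlier statistics learns the earlier noise values when they are opened. The following is therefore a minimal requirement for releasing statistics of integer sensitivity $\Delta\ge1$.

**Definition 2.** A generator is *$(\epsilon,\delta)$-private against $P$ calls* if

$$\Pr[\mathsf D^H(k_T,Z_1,\dots,Z_{a-1},Z_a+v)=1]\le e^\epsilon\Pr[\mathsf D^H(k_T,Z_1,\dots,Z_{a-1},Z_a+v')=1]+\delta$$

for every coalition $T$, every label $a$, all integers $v,v'$ with $|v-v'|\le\Delta$, and every $\mathsf D$ making at most $P$ calls. Addition is in $\mathbb Z_q$, and any negligible computational slack is included in $\delta$.

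Our attacks are *predictors*. A predictor has a coalition $T$ and a parameter $m\le N$. It receives $k_T$, a uniform $a\in[m]$ and $Z_1,\dots,Z_{a-1}$, calls the oracle, and outputs an estimate $\hat Z$ of $Z_a$.

Let $V^*$ be the infimum of $\mathbb E R^2$ over all real random variables $R$ such that adding $R$ to any integer statistic of sensitivity $\Delta$ is $(\epsilon,\delta)$-differentially private. This is the least variance available to a trusted curator who uses additive noise. Let

$$\rho=\max\Big\{1-\epsilon-\delta-\frac1q,\ \frac{1-\delta}{1+e^\epsilon}\Big\}.$$

**Lemma 1.** Suppose that a generator is $(\epsilon,\delta)$-private against $P$ calls and that a predictor makes at most $P$ calls.

1. If $\hat Z\in\mathbb Z_q$, then $\Pr[\hat Z\ne Z_a]\ge\rho$.
2. If $\hat Z\in\mathbb R$ and $B+\Delta<q/2$, then $\mathbb E(Z_a-\hat Z)^2\ge V^*$.

*Proof:* Let $R=Z_a-\hat Z$. A distinguisher can run the predictor, subtract $\hat Z$ from its last input, and apply any test to the result. Hence $R$ and $R+v$ satisfy the privacy inequality in both directions for $|v|\le\Delta$. In the second case $Z_a+v$ does not wrap around, so $R$ is admissible in the definition of $V^*$.

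In the first case, let $p_r=\Pr[R=r]$ for $r\in\mathbb Z_q$. Then

$$p_0-\frac1q\le\max_r p_r-\min_r p_r\le\frac12\sum_r|p_r-p_{r-1}|=\mathsf{SD}(R,R+1)\le1-e^{-\epsilon}+\delta\le\epsilon+\delta .$$

Also, $p_0\le e^\epsilon p_{-1}+\delta\le e^\epsilon(1-p_0)+\delta$. These inequalities give the two terms of $\rho$. □

The next proposition lets us analyze a predictor as if it knew the whole record. The record may be used to interpret oracle answers, but not to decide which calls to make.

**Proposition 1.** Let $W_a$ be the output of a randomized algorithm that takes $(k_T,a)$ and makes at most $P$ calls. Let $\phi(\omega,a,W_a)$ be any prediction rule, and let $\mathrm{loss}$ take values in $[0,1]$. There is a predictor making at most $mP$ calls such that

$$\mathbb E\,\mathrm{loss}(\hat Z,Z_a)\le\frac1m\sum_{a\in[m]}\mathbb E\,\mathrm{loss}(\phi(\omega,a,W_a),Z_a)+\sqrt{L/m}.$$

*Proof:* Regard each possible record $\omega'$ as an expert who predicts $\phi(\omega',j,W_j)$ in round $j$. Here $\phi$ is extended arbitrarily, within its range, to inconsistent arguments. The predictor computes $W_1,\dots,W_a$. It then knows all losses before round $a$, and it follows the expert chosen by exponential weights in that round. For every outcome of $\omega$, $H$ and $W_1,\dots,W_m$, the expected total loss over $m$ rounds exceeds that of the true record by at most $\sqrt{mL}$. Divide by $m$ and take expectations. No independence between labels is needed. □

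From now on, *fixing $(\omega,a)$* means conditioning on them, hardwiring the answers listed in $\omega$, and deleting those addresses from $X$. The probability of a record is the same under all oracles consistent with it, so what remains is a random oracle. The parties become deterministic algorithms $\mathsf A_1,\dots,\mathsf A_n$, and we write $Z(H)$ for the value of their outputs. We let $A_x(H)$ be the set of parties that call $x$, and $\eta_0$ the conditional failure probability.

## 4 A Lower Bound on the Number of Oracle Calls

If changing one answer changes the noise, then it changes at least $n-d$ shares, so at least $n-d$ parties must have asked for it. When there are few such answers, a random coalition sees all of them.

**Lemma 2.** Fix $(\omega,a)$. Let $W_T$ be the calls and answers of the parties in $T$, and let $\phi_T$ be the most likely value of $Z$ given $W_T$. Then

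$$\mathbb E_T\Pr[\phi_T\ne Z]\le\frac{\mathbb E\sum_x|A_x(H)|}{(n-d)K}+2nQ\eta_0 .$$

*Proof:* List the addresses as $x_1,x_2,\dots$. Let $H_j$ agree with $H'$ at those of $x_1,\dots,x_j$ that $T$ does not call on $H$, and with $H$ elsewhere. Given $W_T$, the oracles $H_0=H$ and $H_{|X|}$ are independent and identically distributed. Every probability vector satisfies $1-\max_z p_z\le1-\sum_zp_z^2$, so

$$\Pr[\phi_T\ne Z]\le\Pr[Z(H_0)\ne Z(H_{|X|})].$$

Each $H_{j-1}$ is a uniform oracle, gives the same $W_T$ as $H$, and is independent of $H'(x_j)$. A union bound over the steps therefore gives

$$\Pr[\phi_T\ne Z]\le\sum_x\Pr\big[A_x(H)\cap T=\emptyset\ \text{ and }\ Z(H)\ne Z(H^x)\big].\tag{1}$$

Suppose that $Z(H)\ne Z(H^x)$. Then $A_x(H)=A_x(H^x)$ is non-empty. The oracles $H$ and $H^x$ are exchangeable, and at most $nQ$ addresses are called on any oracle. Hence the cases in which one of the two share vectors is not good contribute at most $2nQ\eta_0$ to (1).

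If both vectors are good, they come from distinct polynomials of degree at most $d$ and differ in at least $n-d$ positions. Only parties in $A_x(H)$ can change their outputs, so $|A_x(H)|\ge n-d$. The number of such addresses is at most $\sum_x|A_x(H)|/(n-d)$. For each of them, a random coalition avoids $A_x(H)$ with probability at most $\binom dt/\binom nt=1/K$. □

**Theorem 1.** For every generator and every $m\le N$, some coalition has a predictor making at most $mtQ$ calls such that

$$\Pr[\hat Z\ne Z_a]\le\frac{\bar Q}{(n-d)K}+2nQ\eta+\sqrt{L/m}.$$

*Proof:* Average Lemma 2 over $\omega$ and $a\in[m]$, and choose a coalition that does at least as well as the average. It obtains $W_T$ by running its own evaluation algorithms. Apply Proposition 1 with the zero-one loss. □

Combining this with Lemma 1 gives our first lower bound.

**Corollary 1.** Let $m\le N$. If a generator is $(\epsilon,\delta)$-private against $mtQ$ calls, then

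$$\bar Q\ge\big(\rho-2nQ\eta-\sqrt{L/m}\big)(n-d)K .$$

In the regime of Section 1.1, we take $m=\lambda L$, and the first factor is $\rho-o(1)$. If the $Z_a$ must instead be pseudorandom field elements, Theorem 1 gives the factor $1-1/q-o(1)$.

## 5 Lower Bounds on the Variance

Here a coalition may have to make calls that its honest algorithms would not make. For a simple illustration with additive shares, let the answers be $\pm1$. One party outputs $H(x_0)+H(x_1)$, and another outputs $-H(x_b)$ for a private random bit $b$. The sum has variance $1$, but the variances hidden from the two honest runs add up to $3/2$. The gain disappears once the second party also calls $x_{1-b}$. In general, the right extra calls depend on keys that the coalition does not hold.

### 5.1 The Case of Independent Seeds

We begin with parties who have full access to independent random variables.

**Lemma 3.** Let $r=(r_A)_{\emptyset\ne A\subseteq[n]}$ be independent finite random variables, and let each $y_i\in\mathbb Z_q$ be a function of $(r_A)_{A\ni i}$. Let $Z$ be the value of $(y_i)_i$, and suppose that this vector is good except with probability $\eta'$. If $q>2^{d+1}B$, then

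$$\mathbb E_T\,\mathbb E\,\mathrm{Var}\big(Z\mid(r_A)_{A\cap T\ne\emptyset}\big)\le\frac{\mathrm{Var}(Z)}K+16^nB^2\eta' .$$

*Proof:* Let $E_i$ denote conditional expectation given $(r_A)_{A\ni i}$. These operators are commuting orthogonal projections. Hence $Z$ is the orthogonal sum of the functions

$$Z_U=\prod_{i\in U}(1-E_i)\prod_{i\notin U}E_i\,Z,\qquad U\subseteq[n],$$

and $\sum_{U\ne\emptyset}\|Z_U\|^2\le\mathrm{Var}(Z)$.

Fix $S\subseteq[n]$ of size $d+1$, and let $r'$ be an independent copy of $r$. For $I\subseteq S$, define $r^I_A=r_A$ if $A\supseteq I$ and $r^I_A=r'_A$ otherwise. Consider the integer

$$\Theta=\sum_{I\subseteq S}(-1)^{|I|}Z(r^I).$$

For $i\in S$ we have $y_i(r^I)=y_i(r^{I\cup\{i\}})$, so the corresponding alternating sum of $y_i$ vanishes. On good vectors, $Z$ is a fixed linear combination of $(y_i)_{i\in S}$ modulo $q$. If all $2^{d+1}$ vectors are good, then $q$ divides $\Theta$, and $|\Theta|\le2^{d+1}B<q$ forces $\Theta=0$. It follows that $\mathbb E\Theta^2\le8^{d+1}B^2\eta'$.

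Since $\mathbb E[\Theta\mid r]=\prod_{i\in S}(1-E_i)Z=\sum_{U\supseteq S}Z_U$, Jensen's inequality and a sum over $S$ give

$$\sum_{|U|>d}\|Z_U\|^2\le16^nB^2\eta'.$$

If $T\not\subseteq U$, then $Z_U=E_iZ_U$ for some $i\in T$, so $T$ knows $Z_U$. The variance hidden from $T$ is thus at most $\sum_{U\supseteq T}\|Z_U\|^2$. Finally, a set $U$ with $|U|\le d$ contains a random coalition with probability at most $1/K$. □

### 5.2 Reduction to Independent Seeds

Let $\mathsf A_1,\dots,\mathsf A_n$ be deterministic algorithms making at most $Q$ calls each. For $0<\gamma<1$, define

$$p_i(x\mid\pi)=\Pr[\mathsf A_i\text{ calls }x\mid H\supseteq\pi],\qquad\theta=\frac\gamma{4^nQ},\qquad\tau_j=\theta^{2^{j-1}-1}.$$

Thus $\tau_1=1$ and $\tau_j=\theta\tau_{j-1}^2$. The procedure in Fig. 1 assigns an address to a set $A$ when every member of $A$ has a sufficient chance of calling it.

> **Input.** An oracle $H_A$ for each non-empty $A\subseteq[n]$.
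>
> **Output.** Partial assignments $(\pi_A)_A$.
>
> **Procedure.** For each $A$, in order of decreasing size:
>
> 1. If two of the assignments $\pi_C$ with $C\supsetneq A$ share an address, set $\pi_A=\emptyset$ and go to the next set.
> 2. Let $\pi=\bigcup_{C\supsetneq A}\pi_C$.
> 3. While some $x\notin\mathrm{dom}\,\pi$ satisfies $p_i(x\mid\pi)\ge\tau_{|A|}$ for all $i\in A$, select the first such $x$ and add $(x,H_A(x))$ to $\pi$.
> 4. Let $\pi_A$ be the set of pairs added in Step 3.

Fig. 1: Assigning oracle answers to subsets of parties

In the *real* experiment, all $H_A$ equal one random oracle $H$. In the *ideal* experiment, they are independent random oracles. A tuple of assignments is *clean* if their domains are pairwise disjoint.

**Proposition 2.** The procedure has the following properties.

1. Every clean outcome has the same probability in both experiments.
2. If $(\pi_A)_{A\ni i}$ is clean, it contains the entire run of $\mathsf A_i$.
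3. In the real experiment, $\mathbb E|\pi_A|\le Q/\tau_{|A|}$.
4. In both experiments, the outcome is clean with probability at least $1-\gamma$.

*Proof:* Let $\mathcal U$ be a family of sets closed under taking supersets. The procedure can be run on $\mathcal U$ alone. A possible outcome $(\pi_A)_{A\in\mathcal U}$ occurs exactly when $H_A\supseteq\pi_A$ for all $A\in\mathcal U$. If the outcome is clean, this event has the same probability in both experiments. This proves the first claim, and it does so for every such $\mathcal U$.

For the second claim, run $\mathsf A_i$ with the answers in $\bigcup_{A\ni i}\pi_A$. If it reached an unassigned address, that address would have $p_i=1=\tau_1$, and Step 3 for $\{i\}$ would not have stopped.

Next consider the real experiment on the supersets of $A$, including $A$ itself. When Step 3 selects $x$ for $A$, the answers read so far are exactly $\pi$. Conditioned on this state, each $\mathsf A_i$ with $i\in A$ calls $x$ with probability at least $\tau_{|A|}$. The states in which $x$ is selected are disjoint events. Hence, for $i\in A$ and any event $\mathcal F$ determined by $(\pi_C)_{C\supsetneq A}$,

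$$\tau_{|A|}\Pr[x\in\mathrm{dom}\,\pi_A\mid\mathcal F]\le\Pr[\mathsf A_i\text{ calls }x\mid\mathcal F].\tag{2}$$

Summing over $x$ proves the third claim.

By the first claim, it suffices to prove the fourth in the ideal experiment. Assignments of comparable sets never share an address. Let $A,A'$ be incomparable, and put $C=A\cup A'$ and $j=|C|$. Condition on an outcome $\mathcal F$ of $(\pi_{C'})_{C'\supseteq C}$. If it is not clean, then $\pi_A=\emptyset$. Otherwise, let $\pi^*$ be its union and define

$$u(x)=\Pr[x\in\mathrm{dom}\,\pi_A\mid\mathcal F],\qquad u'(x)=\Pr[x\in\mathrm{dom}\,\pi_{A'}\mid\mathcal F].$$

Whenever $\pi_A\neq\emptyset$, the outcome on the supersets of $A$ is clean. So $u(x)$ is the same in the real experiment, where $\mathcal F$ is the event $H\supseteq\pi^*$. The same holds for $u'(x)$. By (2),

$$u(x)\le\frac{p_i(x\mid\pi^*)}{\tau_{j-1}}\quad(i\in A),\qquad u'(x)\le\frac{p_i(x\mid\pi^*)}{\tau_{j-1}}\quad(i\in A').$$

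In particular, $\sum_x(u(x)+u'(x))\le2Q/\tau_{j-1}$. Both functions vanish on $\mathrm{dom}\,\pi^*$. For any other $x$, some $i\in C$ has $p_i(x\mid\pi^*)<\tau_j$, because Step 3 stopped for $C$. Therefore $\min\{u(x),u'(x)\}\le\tau_j/\tau_{j-1}$ for all $x$.

A set that contains both $A$ and $A'$ contains $C$. Given $\mathcal F$, the assignments $\pi_A$ and $\pi_{A'}$ thus depend on disjoint families of oracles, and they are independent in the ideal experiment. They share an address with probability at most

$$\sum_xu(x)u'(x)\le\frac{2Q\tau_j}{\tau_{j-1}^2}=2Q\theta .$$

There are at most $4^n/2$ unordered pairs $\{A,A'\}$, which gives the bound $\gamma$. □

### 5.3 Locating the Addresses

Fig. 1 depends on all the keys, so a coalition cannot run it. We show that a party can nevertheless find the addresses assigned to it, by rerunning its own algorithm with a few answers changed.

**Lemma 4.** Let $\mathsf A$ make at most $Q$ calls with adaptivity $D\ge1$, and let $0<\tau,\beta<1$. Put

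$$s=\Big\lceil\frac{8D}{\tau^2\beta}\Big\rceil,\qquad c=\Big\lceil2\sqrt{D\ln\frac4{\tau\beta}}\,\Big\rceil .$$

There is a randomized algorithm $\mathsf{Explore}$, depending only on $\mathsf A,\tau,\beta$ and making at most $Q(1+Ds)^c$ calls, with the following property. For all $\pi$ and $x$ such that $\Pr[\mathsf A\text{ calls }x\mid H\supseteq\pi]\ge\tau$,

$$\Pr[\mathsf{Explore}\text{ calls }x\mid H\supseteq\pi]\ge1-\beta .$$

If $D=0$, then $\mathsf A$ itself has this property.

*Proof:* The case $D=0$ is immediate. Otherwise, $\mathsf{Explore}$ sets $H_1=H$ and privately samples independent oracles $H_2,\dots,H_s$. For $J\in[s]^X$, let $H_J(x')=H_{J(x')}(x')$. For every $J$ with at most $c$ entries different from $1$, it calls $H$ at all addresses that $\mathsf A$ calls on $H_J$. Only the choices made in the first $D$ calls matter, and there are at most $\sum_{j\le c}\binom Djs^j\le(1+Ds)^c$ of these.

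Fix $\pi$ and $x$. We consider only those $J$ that equal $1$ on $\mathrm{dom}\,\pi$, and regard them as points of $[s]^{X'}$ with $X'=X\setminus\mathrm{dom}\,\pi$. The array $(H_j(x'))_{j\in[s],\,x'\in X'}$ has independent uniform entries. Let $E$ be the set of $J$ for which $\mathsf A$ calls $x$ on $H_J$, and let $\mu$ be its density. Then $p:=\mathbb E\mu\ge\tau$.

To bound $\mathbb E\mu^2$, run the first $D$ calls of $\mathsf A$ for two independent uniform points $J,J'$. Each call of the second run reads an entry used by the first with probability at most $1/s$. Until this happens, the second run sees fresh answers. Hence $\mathbb E\mu^2\le p^2+D/s$, and Chebyshev's inequality gives

$$\Pr[\mu<\tau/2]\le\frac{4D}{s\tau^2}\le\frac\beta2 .$$

Now fix an array with $\mu\ge\tau/2$. Let $F$ be the set of points at Hamming distance greater than $c$ from $E$, and assume that it is non-empty. Every $J\in E$ has a set of at most $D$ coordinates whose values force membership in $E$. Each point of $F$ differs from $J$ in more than $c$ of these coordinates, so $d_c(J,F)\ge c/\sqrt D$. By Talagrand's inequality, $F$ has density at most $(2/\tau)e^{-c^2/(4D)}\le\beta/2$.

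Thus a uniform point is within distance $c$ of $E$ with probability at least $1-\beta$, over the point and the array. The law of the array is invariant under permuting the $s$ entries at each address separately. The same bound therefore holds for every fixed point, in particular for $(1,\dots,1)$. When that point is within distance $c$ of $E$, $\mathsf{Explore}$ calls $x$. □

### 5.4 The Main Bound

**Theorem 2.** Consider a generator with $q>2^{d+1}B$. Let $0<\gamma<1$, $m\le N$ and $\Lambda=2^n\ln(4^nQ/\gamma)$. Some coalition has a predictor such that

$$\mathbb E(Z_a-\hat Z)^2\le\frac{\sigma^2}K+2\cdot16^nB^2(\gamma+\eta)+4B^2\sqrt{L/m}.\tag{3}$$

It makes at most $mtQ\exp(O(\sqrt D\,\Lambda^{3/2}))$ calls. If the setup is plain, there is also a predictor that makes $\exp(O(\Lambda))$ calls, regardless of $D$, and satisfies (3) without the last term. The implied constants are absolute.

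*Proof:* Fix $(\omega,a)$ and apply Fig. 1 to the parties' algorithms. Let $\tilde y_i$ be the output of $\mathsf A_i$ determined by $(\pi_A)_{A\ni i}$ if this tuple is clean, and $0$ otherwise. Let $\tilde Z$ be the value of $(\tilde y_i)_i$. On clean outcomes of the real experiment, $\tilde y_i=y_i$ for all $i$.

In the ideal experiment, $\tilde y_i$ is a function of $(H_A)_{A\ni i}$. By Proposition 2, the vector $(\tilde y_i)_i$ is good there except with probability $\eta_0+\gamma$, and $\mathrm{Var}(\tilde Z)\le\mathrm{Var}(Z)+4B^2\gamma$.

Let $V_T=(\pi_A)_{A\cap T\ne\emptyset}$. This tuple is a function of $(H_A)_{A\cap T\ne\emptyset}$, and the other assignments are functions of $V_T$ and the other oracles. The ideal conditional expectation of $\tilde Z$ given $(H_A)_{A\cap T\ne\emptyset}$ is therefore a function $\psi_T(V_T)\in[-B,B]$.

We apply Lemma 3 with $r_A=H_A$ and then return to the real experiment, which costs another $4B^2\gamma$. This gives

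$$\mathbb E_T\,\mathbb E\,(Z-\psi_T(V_T))^2\le\frac{\mathrm{Var}(Z)}K+16^nB^2(\eta_0+\gamma)+8B^2\gamma .\tag{4}$$

It remains to collect the answers in $V_T$. The coalition runs $\mathsf{Explore}$ on $\mathsf{Eval}_i(k_i,a)$ for each $i\in T$, with $\tau=\tau_n$ and $\beta=\gamma\tau_n/(2^nQ)$. Let $W_a$ be the list of resulting calls and answers. It is computed without knowledge of $\omega$.

Suppose that Step 3 selects $x$ for a set $A$ that contains some $i\in T$. Apply Lemma 4 to the current $\pi$ together with the answers listed in $\omega$. Conditioned on this state, $x$ is missing from $W_a$ with probability at most $\beta$. The expected number of selections is at most $2^nQ/\tau_n$, so $W_a$ contains all of $V_T$ except with probability $\gamma$.

Let $\phi(\omega,a,W_a)$ compute $V_T$ by Fig. 1, taking the answers from $W_a$, and output $\psi_T(V_T)$. If an answer is missing, it outputs $0$. This adds at most $4B^2\gamma$ to (4). We average over $\omega$ and $a\in[m]$, use $\mathbb E\,\mathrm{Var}(Z_a\mid\omega)\le\sigma^2$, and choose the best coalition. Proposition 1 with the loss $(z-\hat z)^2/(4B^2)$ then gives (3).

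For the number of calls, $\ln(1/\tau)$ and $\ln(1/\beta)$ are $O(\Lambda)$. If $D\ge1$, it follows that $\ln(1+Ds)=O(\Lambda)$ and $c=O(\sqrt{D\Lambda})$. If $D=0$, each run of $\mathsf{Explore}$ makes at most $Q$ calls.

Finally, suppose that the setup is plain, and take $a=1$. Regard each $r_A$ as the answer at a new address, which only the members of $A$ call. The parties become public algorithms making at most $Q'=Q+2^n$ calls, and (4) holds with no record. An address selected for a set containing $i$ has $p_i>0$, so it is either an ordinary address or a key that $i$ holds. The coalition can therefore compute $V_T$ itself. By Markov's inequality, it finishes within $2^nQ'/(\gamma\tau_n)=\exp(O(\Lambda))$ calls except with probability $\gamma$, where $\tau_n$ is now defined from $Q'$. If it does not finish, it outputs $0$. This again adds at most $4B^2\gamma$ to (4). □

**Corollary 2.** Let $n$ be fixed. Let $L,Q,B$ be polynomial in $\lambda$, $N$ superpolynomial and $\eta$ negligible, and let $q>\max\{2^{d+1}B,\,2(B+\Delta)\}$. Then

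$$\sigma^2\ge KV^*-o(1)$$

in each of the following cases.

1. Evaluation is non-adaptive, and the generator is $(\epsilon,\delta)$-private against every polynomial number of calls.
2. The setup is plain, and the generator is $(\epsilon,\delta)$-private against every polynomial number of calls.
3. $D=o(\lambda^2/\log^3\lambda)$, and the generator is $(\epsilon,\delta)$-private against $2^{\Omega(\lambda)}$ calls.

*Proof:* Take $\gamma=1/(\lambda B^2)$ and $m=\lambda^2B^4L$ in Theorem 2. The error terms in (3) are $o(1)$ and $\Lambda=O(\log\lambda)$. The predictor makes polynomially many calls in the first two cases and $2^{o(\lambda)}$ calls in the third. Apply Lemma 1. □

### 5.5 Arbitrary Keys and Arbitrary Adaptivity

We do not know whether the factor $K$ is forced by privacy against polynomially many calls when the keys are correlated and evaluation is highly adaptive. For a large modulus, we can still show that some of the noise leaks.

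**Theorem 3.** Suppose that $d<2t$ and $\xi:=16nQB^2(B/q+\eta)\le\sigma^2/2$. For every $m\le N$, some coalition has a predictor making at most $2m(tQ)^2$ calls such that

$$\mathbb E(Z_a-\hat Z)^2\le\sigma^2-\Big(\frac{\sigma^2}{12tQB}\Big)^2+4B^2\sqrt{L/m}.$$

*Proof:* Two coalitions $T_1,T_2$ can cover $d+1$ parties. By interpolation, there are linear combinations $Y_j$ of the shares of $T_j$ such that $Z=Y_1+Y_2$ in $\mathbb Z_q$ on good vectors.

Let $f$ be the continuous $q$-periodic function with $f(u)=u$ on $[-2B,2B]$ that is affine on $[2B,q-2B]$. Since $\sigma\le B$, the hypothesis implies $q\ge8B$. Hence $f$ is odd, $|f|\le2B$, and all its slopes are at least $-8B/q$.

Fix $(\omega,a)$. For a function $Y$ of the oracle, write $\partial_xY=Y(H)-Y(H^x)$. Let the view of $T_j$ consist of its own calls and answers $W_{T_j}$, together with $\partial_xY_j$ for every address $x$ that it calls. The coalition can produce this view with at most $2(tQ)^2$ calls, sampling $H'$ itself. Together with $\omega$, the view determines

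$$F_j=\sum_xf(\partial_xY_j),\qquad|F_j|\le M:=2tQB .$$

Exchanging $H(x)$ and $H'(x)$ shows that $\mathbb EF_j=0$ and

$$\mathbb E[Z(F_1+F_2)]=\frac12\sum_x\mathbb E\big[\partial_xZ\cdot\big(f(\partial_xY_1)+f(\partial_xY_2)\big)\big].$$

If both share vectors are good, the expression in brackets equals $\partial_xZ\cdot(f(\partial_xY_1)-f(\partial_xY_1-\partial_xZ))$. This is at least $-32B^3/q$, and it equals $(\partial_xZ)^2$ when $T_1$ does not call $x$. If one vector is not good, the expression is at least $(\partial_xZ)^2-12B^2$. It vanishes when nobody calls $x$. Let $\xi_0$ be $\xi$ with $\eta_0$ in place of $\eta$. Counting failures as in Lemma 2, we obtain

$$\mathbb E[Z(F_1+F_2)]\ge\frac12\sum_x\mathbb E\big[\mathbf 1_{A_x\cap T_1=\emptyset}\,(\partial_xZ)^2\big]-\xi_0\ge\mathbb E\,\mathrm{Var}(Z\mid W_{T_1})-\xi_0 .$$

The last step is the Efron–Stein inequality conditioned on $W_{T_1}$.

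Let $G_j$ be the variance of the conditional expectation of $Z$ given the view of $T_j$. Then $\mathbb E[ZF_j]\le M\sqrt{G_j}$ and $\mathrm{Var}(Z)\le G_1+\mathbb E\,\mathrm{Var}(Z\mid W_{T_1})$. Hence

$$\mathrm{Var}(Z)\le G_1+M\big(\sqrt{G_1}+\sqrt{G_2}\big)+\xi_0 .$$

Average over $\omega$ and $a\in[m]$. Let $v\le\sigma^2$ be the average of $\mathrm{Var}(Z)$, and let $G\le v$ be the larger of the averages of $G_1$ and $G_2$. By concavity, $v-G\le2M\sqrt G+\xi$.

The better coalition has a rule with mean squared error $v-G=:\sigma^2-g$, where $G\le g\le B^2$. Therefore

$$\sigma^2\le g+2M\sqrt g+\xi\le3M\sqrt g+\sigma^2/2 ,$$

so $g\ge(\sigma^2/(6M))^2$. Proposition 1 completes the proof. □

Suppose that $Z_a$ were indistinguishable from a fresh sample of a fixed distribution on $[-B,B]$. Then no such predictor could have error noticeably below $\sigma^2$. Theorem 3 rules this out in the regime of Section 1.1 when $d<2t$, $q$ is superpolynomial, $B$ is polynomial and $\sigma\ge1$.

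## 6 Comparison

Table 1 compares our bounds with the non-interactive protocol of [1].

TABLE 1: Cost per sample for $d=t$ and $K=\binom nt$, in the regime of Section 1.1. Corollary 2 also assumes fixed $n$ and small noise.

| Reference | Setup | Adaptivity | Adversary's calls | Result |
|---|---|---|---|---|
| [1] | Plain | $0$ | Polynomial | $(n-t)K$ calls, variance factor $K$ |
| Corollary 1 | Any | Any | Polynomial | At least $(\rho-o(1))(n-t)K$ calls |
| Corollary 2 | Any | $0$ | Polynomial | Variance at least $KV^*-o(1)$ |
| Corollary 2 | Plain | Any | Polynomial | Variance at least $KV^*-o(1)$ |
| Corollary 2 | Any | $o(\lambda^2/\log^3\lambda)$ | $2^{\Omega(\lambda)}$ | Variance at least $KV^*-o(1)$ |

### 6.1 Number of Calls

If one oracle answer is long enough to produce the contribution of one key, the protocol of [1] makes $(n-t)\binom nt$ calls. Corollary 1 matches this up to the factor $\rho-o(1)$. For example, with $n=31$ and $t=10$, each party makes about $3\times10^7$ calls per sample. For small $\epsilon$ and $\delta$, no choice of keys reduces the average substantially.

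### 6.2 Utility

In [1], a coalition misses exactly one of $K$ independent, identically distributed contributions. The fraction $1/K$ in Theorem 2 is therefore exact. It is also exact for $d>t$: if every set of $n-d$ parties contributes equally, a coalition misses a fraction $\binom{n-t}{n-d}/\binom n{n-d}=1/K$ of the variance. For $(n,t)=(4,1)$, $(7,2)$ and $(10,3)$ with $d=t$, the variance factors are $4$, $21$ and $120$.

Some condition on the size of the noise is necessary. Pseudorandom secret sharing produces a uniform element of $\mathbb Z_q$ that is completely hidden from every coalition.

## 7 Extension to Other Share Formats

One might hope to avoid the exponential number of calls by abandoning Shamir's scheme. We show that this does not help as long as the output can be recovered without the oracle when shares are withheld, as an active adversary may do.

Let the shares and the output range over arbitrary finite sets. For each $S\subseteq[n]$ of size $d+1$, let $\mathsf{Rec}_S$ be a function of the label and $(y_i)_{i\in S}$ that makes no oracle calls. Call a share vector *good* if all $\mathsf{Rec}_S$ return the same output. Its value is that output if it is good, and a fixed default otherwise.

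**Proposition 3.** Theorem 1 holds for this notion of generator. If the output lies in $\mathbb Z_q$, so does Corollary 1.

*Proof:* Two good vectors that agree in $d+1$ positions have the same value. Good vectors with different values therefore differ in at least $n-d$ positions. This is the only property of the shares used in Lemma 2, and neither Proposition 1 nor the first part of Lemma 1 uses any. □

Recovery from any $n-t$ shares, with $n>2t$, corresponds to $d=n-t-1$. In this case

$$K\ge(n/d)^t\ge(1-t/n)^{-t}\ge e^{t^2/n},$$

which is exponential in $n$ when $t=\Omega(n)$.

A non-interactive threshold pseudorandom function corresponds to $d=t$, provided that any $t+1$ partial evaluations can be combined without the oracle. If its outputs are unpredictable, Proposition 3 gives $(1-o(1))(n-t)\binom nt$ calls per input. The construction of Micali and Sidney [9] attains this number.

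## 8 Conclusion

We have shown that the computational cost of the non-interactive protocol of Eriguchi et al. is inherent in the random oracle model, even with a trusted dealer and adaptive calls. For a fixed number of parties and small noise, its variance factor $\binom nt$ is also inherent in the three cases of Corollary 2. Two questions remain open. The first is whether a polynomial attack forces the full variance factor when correlated keys are combined with unrestricted adaptivity. The second is whether the bound on calls persists when reconstruction may call the oracle.
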